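# On the smoothness available to invariant representations in domain generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain generalization methods often ask a representation to be both invariant across environments and smooth. We determine when these requirements are compatible. Let the class-conditional source distributions have densities in the Sobolev space $H^a$ on a cube of dimension $d\ge3$. If $s<d$ or $s\le a+(d+1)/2$, exactly invariant scalar encoders in $H^s$ come arbitrarily close to the accuracy of every invariant representation, including randomized and discontinuous ones. For every other $s$ and generic sources, all invariant encoders in $H^s$ are constant. The threshold does not depend on the numbers of environments and classes, or on the latent dimension. In particular, Lipschitz encoders suffice whenever the data have densities. For singular data, every order of smoothness below their Hausdorff dimension remains available.

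**Keywords:** Domain Generalization · Invariant Representation · Smoothness · Purification

## 1 Introduction

A predictor is often used in environments that were absent from its training data. A common response is to learn features whose distribution, given the label, is the same in all observed environments [10].

Shui, Wang and Gagné [14] pointed out that this criterion can be met by an irregular, *over-matched* encoder that is fragile under a small shift. They bounded the test error using the Dobrushin coefficient of the representation, and controlled that coefficient by a Lipschitz constant. They then proposed a smoothness penalty, presented as orthogonal to the invariance criterion.

A penalty can only select a smooth invariant encoder if one exists. Classical purification theorems provide measurable encoders, and smoothing these generally destroys invariance. This leaves two questions. *Does exact invariance ever force over-matching? How much smoothness can be required of an invariant representation before it loses accuracy?*

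**Contributions.** (1) We prove that Lipschitz encoders lose no accuracy under exact invariance for arbitrary densities. More generally, every order of smoothness below the intrinsic dimension is available. (2) We prove that the encoder can be $(d+1)/2$ derivatives smoother than the densities. (3) We prove that these two results are jointly sharp: beyond them, invariant encoders are generically constant. For $d\ge3$ this settles every exponent, including the endpoints.

## 2 Background and Motivation

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. There are $T\ge2$ sources $\mathcal S_1,\dots,\mathcal S_T$ and a test environment $\mathcal T$. For an environment $\mathcal D$, write $\mathcal D^y$ for the law of $x$ given $Y=y$. The objective considered in [14] has the form

$$
\min_{\phi,h}\ \text{source error}+\lambda_0\cdot\text{invariance gap}+\lambda_1\cdot\text{roughness of }\phi. \tag{1}
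$$

Two observations show why its last two terms may conflict.

(1) A hard classifier is invariant as soon as finitely many probabilities agree. A continuous encoder passes through a continuum of values between two classes, and the environments must balance at all of them.

(2) This can be impossible. Let $d=1$, let $\mathcal S_1^1$ be uniform, and let $\mathcal S_2^1$ be atomless and singular. A Lipschitz $\phi:[0,1]\to\mathbb R$ maps null sets to null sets, so the image measure $\phi_\#\mathcal S_2^1$ is singular. If $\phi$ is nonconstant, then $\phi'\ne0$ on a set of positive measure, and $\phi_\#\mathcal S_1^1$ has a nonzero absolutely continuous part. Every invariant Lipschitz encoder is therefore constant.

## 3 Theoretical Analysis

A representation is a Markov kernel $\Phi$ from $\mathcal X$ to an arbitrary measurable space $\mathcal Z$. A deterministic encoder $\phi$ is a special case. A classifier is a measurable map $h:\mathcal Z\to\mathcal Y$.

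**Performance Metric.** As in [14], we use the balanced error rate, here with the 0–1 loss:
$$
\mathrm{BER}_{\mathcal D}(h,\Phi)=\frac1K\sum_y(\Phi\mathcal D^y)(h\ne y).
$$
Its average over the sources is denoted by $\mathrm{BER}_{\mathcal S}$. A constant representation has error $1-1/K$.

**Invariance Criteria.** Put $\kappa(\Phi)=\max_{i,j,y}d_{\mathrm{TV}}(\Phi\mathcal S_i^y,\Phi\mathcal S_j^y)$. We call $\Phi$ *invariant* if $\kappa(\Phi)=0$. Let $B^\star$ be the infimum of $\mathrm{BER}_{\mathcal S}(h,\Phi)$ over all $h$ and all invariant $\Phi$.

A class $\mathcal F$ of real functions is *lossless* if, for every invariant $\Phi$, every $h$ and every $\varepsilon>0$, there are an invariant $\phi\in\mathcal F$ and a classifier $h'$ with
$$
\mathrm{BER}_{\mathcal D}(h',\phi)\le\mathrm{BER}_{\mathcal D}(h,\Phi)+\varepsilon\qquad\text{for all }\mathcal D\in\{\mathcal S_1,\dots,\mathcal S_T,\mathcal T\}.
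$$
The tolerance applies only to the error, while invariance remains exact. This is a notion of expressive power, so $\phi$ may depend on all the distributions.

**Smoothness.** We write $H^s$ for the $L^2$ Sobolev space on $\mathcal X$. The class $\mathrm{Lip}(s)$ consists of functions with $k=\lceil s\rceil-1$ bounded derivatives whose $k$-th derivatives are $(s-k)$-Hölder. Thus $\mathrm{Lip}(1)$ is the Lipschitz class, and $\mathrm{Lip}(s')\subset H^s$ for $s'>s$.

Let $\mathcal P^a$ be the complete metric space of probability densities in $H^a$. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 1.** *Suppose that*

*i) $d\ge3$, $a\ge0$ and $s>0$;*

*ii) every $\mathcal S_t^y$ has a density in $H^a$, and every $\mathcal T^y$ has a density.*

*Then the following dichotomy holds.*

*(a) If $s<d$ or $s\le a+\frac{d+1}2$, the class $H^s$ is lossless.*

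*(b) Otherwise, for generic $(\mathcal S_1^1,\mathcal S_2^1)\in\mathcal P^a\times\mathcal P^a$, every invariant encoder in $H^s(\mathcal X;\mathbb R^m)$ is constant, for every $m$.*

*The same holds for $d=2$, except possibly when $s=2$ and $a<1/2$.*

**Discussions.**

(1) The critical smoothness is
$$
s^\star=\max\Big\{d,\ a+\frac{d+1}2\Big\}.
$$
Below it, any finite number of environments can be aligned. Above it, one class in two environments already causes collapse.

(2) The exponent $d$ is the threshold in Sard's theorem. A less smooth function can have zero gradient on a set of positive mass and still spread that mass over an interval. We use this freedom to cancel the imbalance between environments.

(3) The second exponent comes from regular level sets. Averaging a density over them gains $(d-1)/2$ derivatives, and solving for the encoder gains one more.

Theorem 1 follows directly from Theorems 2–4 below. All proofs are in the appendix.

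### 3.1 Sufficient conditions for lossless smoothness

The first condition requires no regularity of the distributions.

**Theorem 2.** *Suppose that all $\mathcal S_t^y$ and $\mathcal T^y$ vanish on Borel sets of Hausdorff dimension less than $d_0$, where $d_0>0$. Then $\mathrm{Lip}(s)$ is lossless for every $0<s<d_0$. If these distributions have densities, $\mathrm{Lip}(1)$ is lossless in every dimension, including $d=1$.*

Theorem 2 applies, for example, to data with densities on a $d_0$-dimensional submanifold. The second condition uses the regularity of the densities.

**Theorem 3.** *Suppose that $d\ge2$, $a\ge0$, condition ii) of Theorem 1 holds, and $s=a+(d+1)/2>3/2$. Then $H^s$ is lossless.*

### 3.2 Collapse above the threshold

The obstruction persists for continuous, strictly positive densities. To include them, let $\mathcal P^a_*$ be the closure of the smooth positive densities in the sum of the $H^a$ norm and the Hölder norm $C^a$.

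**Theorem 4.** *Suppose that $d\ge2$, $a\ge0$, $s\ge d$, $s>1+d/2$ and $s>a+(d+1)/2$. For a generic pair $(f,f')$ in $\mathcal P^a\times\mathcal P^a$, every $\phi\in H^s(\mathcal X;\mathbb R^m)$ with $\phi_\#(f\,dx)=\phi_\#(f'dx)$ is constant, for every $m$. The same holds in $\mathcal P^a_*\times\mathcal P^a_*$.*

Collapse can occur even when invariance alone permits almost perfect prediction.

**Corollary 1.** *Let $d,a,s$ be as in Theorem 4. For all $T,K\ge2$ and $\varepsilon>0$, there are sources with strictly positive densities in $H^a\cap C^a$ such that $B^\star\le\varepsilon$, while every invariant $H^s$ encoder has error $1-1/K$.*

Placing these examples on a $d_0$-dimensional face of a larger cube shows that the exponent in Theorem 2 is sharp for every integer $d_0\ge2$.

## 4 Practical Implications

Training enforces invariance through a penalty. Following [14], consider the Gaussian representation $\Phi_\phi(\cdot|x)=\mathcal N(\phi(x),\sigma^2I_m)$, with $m$ and $\sigma>0$ fixed. With a Sobolev regularizer, the value of (1) is
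$$
J_s(\lambda_0,\lambda_1)=\inf_{\phi,h}\Big\{\mathrm{BER}_{\mathcal S}(h,\Phi_\phi)+\lambda_0\kappa(\Phi_\phi)+\lambda_1\|\phi\|_{H^s}\Big\}.
$$

**Corollary 2.** *In case (a) of Theorem 1,*
$$
\lim_{\lambda_1\downarrow0}\ \lim_{\lambda_0\to\infty}J_s(\lambda_0,\lambda_1)=B^\star .
$$
*For the generic sources of case (b), $\lim_{\lambda_0\to\infty}J_s(\lambda_0,\lambda_1)=1-1/K$ for every $\lambda_1>0$.*

Below the threshold, a light regularizer therefore has a small cost however strongly invariance is enforced. By Theorem 2, the same upper bound holds for the Lipschitz constant and for the Jacobian penalty of [14]. Above the threshold, every positive regularization weight leads to chance-level prediction as $\lambda_0\to\infty$.

Finite networks with smooth activations belong to every $H^s$. For generic sources, Theorem 4 thus excludes nonconstant exactly invariant networks of this kind, simultaneously for all widths and depths. It does not exclude approximate invariance. However, an encoder that stays a fixed margin better than chance must have diverging $H^s$ norm as $\kappa\to0$.

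## 5 Related Work

**Limits of invariant representations.** Zhao et al. [20] study the accuracy lost by imposing invariance. For a classifier, our invariance criterion is equalized odds with the environment as the group [5]. We take the optimum under invariance as the benchmark and determine the further loss caused by smoothness. The bound of [14] describes the benefit of a representation that is already smooth and invariant.

**Purification and simultaneous transport.** The closest classical result is the theorem of Dvoretzky, Wald and Wolfowitz [4], which extends Lyapunov's convexity theorem. It implies that measurable encoders are lossless for atomless data. Wang and Zhang [18] and Sokolov [15] prove that Borel maps and kernels have equal optimal costs in simultaneous transport. De Lara et al. [3] show that the set of maps equalizing two distributions is generally nonconvex.

Hobby and Rice [6] bisect finitely many measures on an interval with few cuts. Kellerer [8, 9] studies topological versions of Lyapunov's theorem and continuous transformations of measures, and we claim no novelty at the level of mere continuity. We know of no earlier Lipschitz or higher-order purification theorem, or of a sharp smoothness threshold for one.

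**Similar statistics.** Linnik's work on the Behrens–Fisher problem [11] contrasts measurable and regular similar tests for a continuum of distributions. Mattner [12] proves generic completeness results for parametric models. Theorem 4 concerns just two distributions, for which nontrivial measurable similar statistics always exist.

**Origins of the techniques.** Functions that vary on their critical set go back to Whitney [19]. Lemma 3 adapts the ordering argument of Keleti, Máthé and Zindulka [7, Theorem 2.1]. Lemma 4 is the classical $L^2$ smoothing estimate for spherical means, as in [17]. Lemma 6 uses standard Gaussian chaining.

## 6 Conclusion

Exact conditional invariance is compatible with smoothness below order $\max\{d,a+(d+1)/2\}$, and generically incompatible above it. First-order regularization lies on the compatible side whenever the data have densities. The results concern population distributions, and they give neither a training algorithm nor a distribution-free bound on the encoder's norm. For $d\ge2$, the only exponent left undecided is $d=s=2$ with $a<1/2$.

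## Appendix: Proof

We use the following published results.

- **Purification** [4]. Given finitely many finite atomless measures and measurable functions $\pi_k\ge0$, finite in number, with $\sum_k\pi_k=1$, there is a measurable partition $(A_k)$ such that each measure gives $A_k$ mass equal to its integral of $\pi_k$.
- **Whitney extension** [16, Ch. VI, Theorem 4, with all higher jets zero]. Let $E$ be compact and $s>0$. A linear operator $W$ extends each $f:E\to\mathbb R$ satisfying $|f(x)-f(x')|\le C|x-x'|^s$ to a function in $\mathrm{Lip}(s)$. Each $Wf(x)$ is a combination of values of $f$ with nonnegative weights of sum at most one.
- **Sobolev Sard theorem** [2, Theorem 4.1]. The critical values of a $C^1$ function in $W^{k,1}(\mathbb R^k)$ form a null set. For $k=1$ this is the classical theorem.
- **Entropy** [1]. For $s>d/2$ and $\epsilon\le\delta$, a ball of radius $\delta$ in $H^s$ contains an $\epsilon$-net for the uniform norm with log-cardinality at most $C(\delta/\epsilon)^{d/s}$.

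We also use standard Sobolev extension, trace, embedding and interpolation theorems. In dimension $k$ and for $\theta>k/2$, smooth functions act boundedly on $H^\theta$ by composition, and multiplication maps $H^\theta\times H^{\theta'}$ to $H^{\theta'}$ for $0\le\theta'\le\theta$. See [13].

### Preparation for Theorems 2 and 3

Let $\mu$ be the sum of all class-conditional distributions of the sources and of $\mathcal T$. It is atomless. Define the vector measure $\nu=(\mathcal S_t^y-\mathcal S_1^y)_{t,y}$, and let $V$ be the linear span of its values. Then $\nu(\mathcal X)=0$ and $|\nu|\le C\mu$. An encoder is invariant exactly when $\phi_\#\nu=0$.

Fix an invariant $\Phi$, a classifier $h$ and $\varepsilon\in(0,1)$. Put $\pi_k(x)=\Phi(h=k\,|\,x)$, so that $\int\pi_k\,d\nu=0$. It suffices to construct $\phi:\mathcal X\to[0,K]$, of the required smoothness, such that
$$
\phi_\#\nu=0\ \text{ on }(0,K],\qquad \mathcal D^y(\phi=y)\ge\int\pi_y\,d\mathcal D^y-2\varepsilon\quad\text{for all }\mathcal D,y. \tag{2}
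$$
Indeed, the mass at $0$ then vanishes because $\nu(\mathcal X)=0$, and $h'$ can round to the nearest label.

We will reserve a small set for correcting errors. The first lemma balances its complement.

**Lemma 1.** *There is $\eta>0$ such that, for every Borel set $R$ with $\mu(R)\le\eta$, the set $\mathcal X\setminus R$ has a partition $A_0,\dots,A_K$ with $\nu(A_k)=0$ for $k\ge1$ and $\mathcal D^y(A_y)\ge\int\pi_y\,d\mathcal D^y-\varepsilon$ for all $\mathcal D,y$.*

*Proof.* Put $\delta=\varepsilon/(4K)$ and $\tilde\pi_k=(1-2K\delta)\pi_k+\delta$. Then $\int\tilde\pi_k\,d\nu=0$. Choose sets $B_i$ such that the vectors $\nu(B_i)$ form a basis of $V$.

As $\mu(R)\to0$, we have $\nu(B_i\setminus R)\to\nu(B_i)$ and $\int_{\mathcal X\setminus R}\tilde\pi_k\,d\nu\to0$ in $V$. For sufficiently small $\eta\le\varepsilon/2$, we can therefore write
$$
\int_{\mathcal X\setminus R}\tilde\pi_k\,d\nu=\sum_ic_{ki}\,\nu(B_i\setminus R),\qquad\sum_i|c_{ki}|\le\delta .
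$$
The functions $\pi'_k=\tilde\pi_k-\sum_ic_{ki}\mathbf 1_{B_i}$ have zero $\nu$-integral on $\mathcal X\setminus R$. They satisfy $\pi'_k\ge(1-\varepsilon/2)\pi_k$ and $\sum_k\pi'_k\le1$. Set $\pi'_0=1-\sum_{k\ge1}\pi'_k$ and apply purification on $\mathcal X\setminus R$. ∎

If $V=\{0\}$, every encoder is invariant, and smooth cutoffs of compact subsets of the $A_k$ give (2). We assume $V\neq\{0\}$ from now on.

Call $v_1,\dots,v_J\in V$ *balanced* if the map $P:\mathbb R^J\to V$ with these columns is onto and has a null vector $\gamma$ with positive entries. Positive rescaling of the columns preserves this property. So do small perturbations, because the right inverse $P^+=P^*(PP^*)^{-1}$ and the null vector $\gamma-P^+P\gamma$ depend smoothly on $P$.

**Lemma 2.** *Let $g:\mathcal X\to V$ be a density of $\nu$ with respect to a positive measure. Every set of full measure contains finitely many points at which the values of $g$ are balanced.*

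*Proof.* Suppose that the convex cone generated by the values of $g$ on this set is not $V$. Then some nonzero linear functional $l$ on $V$ satisfies $l(g)\ge0$ almost everywhere. Since $\int g=0$, we get $l(g)=0$ almost everywhere, contrary to the definition of $V$.

The cone is thus $V$. Finitely many values $v_j$ already generate it, since it suffices to generate a basis and its negative. Writing $-\sum_jv_j$ as a nonnegative combination of the $v_j$ gives a positive null vector. ∎

### Proof of Theorem 2

**Lemma 3.** *Suppose that $0<s<d_0$, or that $d=s=1$ and $\mu$ has a density. Every Borel set of positive $\mu$-measure contains a compact set $E$, of arbitrarily small positive measure, with a map $\rho:E\to[0,\mu(E)]$ such that $\rho_\#(\mu|_E)$ is Lebesgue measure and*
$$|\rho(x)-\rho(x')|\le C|x-x'|^s.$$

*Proof.* In the second case, choose $E$ on which the density is bounded and put $\rho(x)=\mu(E\cap[0,x])$.

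In the first case, fix $s<s'<d_0$. Translate the dyadic grid by a uniformly random vector in $[0,1]^d$, and let $Q_n(x)$ be the half-open cube of side $2^{-n}$ containing $x$. Consider the conditions
$$
\operatorname{dist}(x,\partial Q_n(x))\ge n^{-2}2^{-n},\qquad\mu(Q_n(x))\le2^{-ns'}. \tag{3}
$$
The first fails with probability at most $2d/n^2$. By Borel–Cantelli and Fubini, we can fix a translation for which it holds for all large $n$, for $\mu$-almost every $x$. At level $n$, at most $\mu(\mathcal X)2^{ns'}$ cubes violate the second condition. The points lying in infinitely many such cubes form a set of dimension at most $s'$, which is $\mu$-null.

We can therefore choose $n_0$ and a compact subset $E$ of the given set, of small positive measure and contained in one cube of level $n_0$, on which (3) holds for all $n\ge n_0$.

Number the children of each cube from $0$ to $2^d-1$. Let $\iota(x)\in[0,1]$ have as its base-$2^d$ digits the numbers of $Q_{n_0+1}(x),Q_{n_0+2}(x),\dots$. The map $\iota$ is at most two-to-one, so $\iota_\#(\mu|_E)$ is atomless. Hence
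$$\rho(x)=\mu\{x'\in E:\iota(x')\le\iota(x)\}$$
has the required law.

For $x\ne x'$ in $E$, let $n$ be the last level at which they share a cube. Every point whose code lies strictly between theirs belongs to that cube. By (3), $|\rho(x)-\rho(x')|\le2^{-ns'}$, while $|x-x'|\ge(n+1)^{-2}2^{-n-1}$. Since $s<s'$, the estimate follows. ∎

Distributions with densities satisfy the dimension hypothesis with $d_0=d$. It thus suffices to prove (2) with $\phi\in\mathrm{Lip}(s)$ in the two cases of Lemma 3.

**Step 1: the correcting sets.** Let $g=d\nu/d\mu$. By Lemma 2, there are distinct balanced vectors $v_1,\dots,v_J$ in the essential range of $g$. Normalize their null vector so that $\gamma_j\ge1$, and define
$$
\Lambda(w)=-P^+w+\|P^+\|\,|w|\,\gamma\qquad(w\in V).
$$
For a constant $C_0$,
$$
\Lambda_j(w)\ge0,\qquad\sum_j\Lambda_j(w)v_j=-w,\qquad\sum_j\Lambda_j(w)\le C_0|w|. \tag{4}
$$

Choose $0<\theta\le1/(2C_0)$ so small that the sets $\{|g-v_j|\le\theta\}$ are disjoint. Each has positive measure. Lemma 3 gives compact subsets $E_j$ of them and maps $\rho_j$, with $\mu(E)\le\eta$ for $E=\bigcup_jE_j$. Put $m_0=\min_j\mu(E_j)$.

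Apply Lemma 1 with $R=E$. Choose compact sets $A'_k\subset A_k$, for $0\le k\le K$, so that the remainder $O=\mathcal X\setminus(E\cup\bigcup_kA'_k)$ satisfies
$$
\mu(O)\le\varepsilon,\qquad 2C_0|\nu|(O)\le m_0/4 .
$$
Since $\nu(A_k)=0$ for $k\ge1$, we have $\sum_{k\ge1}|\nu(A'_k)|\le|\nu|(O)$.

Take smooth cutoffs $\chi,\chi_1,\dots,\chi_K$ with values in $[0,1]$, equal to one on $E,A'_1,\dots,A'_K$ respectively. Choose their supports pairwise disjoint and disjoint from $A'_0$.

**Step 2: a family of encoders.** Fix $c>0$ with $cK\sum_j\gamma_j\le m_0/4$. Let $\mathcal C$ be the set of tuples $p=(p_j)$ of positive measures on $[0,K]$ satisfying
$$
p_j([0,K])=\mu(E_j),\qquad p_j\ge c\gamma_j\,\mathrm{Leb},\qquad\sum_jp_j((0,K])\le m_0 .
$$
This set is nonempty and convex. It is weakly compact, since the mass of the relatively open set $(0,K]$ is lower semicontinuous.

The quantile function $q_j:[0,\mu(E_j)]\to[0,K]$ of $p_j$ is $1/c$-Lipschitz. Define $f_p=q_j\circ\rho_j$ on $E_j$. The sets $E_j$ are at positive distance from one another, so $|f_p(x)-f_p(x')|\le C|x-x'|^s$ on $E$. Set
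$$
\phi_p=\chi\,Wf_p+\sum_{k=1}^Kk\chi_k .
$$
Then $\phi_p\in\mathrm{Lip}(s)$ takes values in $[0,K]$, equals $k$ on $A'_k$, and sends $\mu|_{E_j}$ to $p_j$. In particular, it satisfies the accuracy condition in (2).

Weak convergence of measures implies almost everywhere convergence of their quantile functions. The common Lipschitz bound makes this convergence uniform. Thus $p\mapsto\phi_p$ is continuous into $C(\mathcal X)$.

**Step 3: a fixed point.** Define $e=g-v_j$ on $E_j$, $e=g$ on $O$, and $e=0$ elsewhere. On $(0,K]$,
$$
(\phi_p)_\#\nu=\sum_jv_jp_j+(\phi_p)_\#(e\mu)+\sum_{k\ge1}\nu(A'_k)\delta_k. \tag{5}
$$
Define positive measures on $(0,K]$ by
$$
p'_j=(\phi_p)_\#(\Lambda_j(e)\mu)+\sum_{k\ge1}\Lambda_j(\nu(A'_k))\delta_k+c\gamma_j\,\mathrm{Leb}.
$$
By (4), their total mass is at most
$$
C_0\theta\sum_jp_j((0,K])+2C_0|\nu|(O)+m_0/4\le m_0 .
$$
Add an atom at $0$ to give $p'_j$ total mass $\mu(E_j)$. Then $p'\in\mathcal C$.

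For continuous $\psi$, the only part of $\int\psi\,dp'_j$ that depends on $p$ is $\int(\psi\circ\phi_p-\psi(0))\Lambda_j(e)\,d\mu$. Hence $p\mapsto p'$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point.

Substitute $p_j=p'_j$ in (5). By (4) and $\sum_j\gamma_jv_j=0$, all terms cancel. This proves (2). ∎

### Proof of Theorem 3

Write $\nu=g\,dx$ and extend $g$ to $H^a(\mathbb R^d;V)$. Put $b=s-1=a+(d-1)/2>1/2$. The image of $g\,dx$ under $x\mapsto|x-c|$ has density
$$
G_c(r)=r^{d-1}\int_{S^{d-1}}g(c+r\omega)\,d\omega .
$$

**Lemma 4.** *For almost every $c$, we have $G_c\in H^b_{\mathrm{loc}}(0,\infty)$.*

*Proof.* The Fourier transform of $G_c(r)$ in $c$ is $r^{d-1}\hat g(\xi)\widehat{d\omega}(r\xi)$. The function $\widehat{d\omega}$ and all its derivatives are $O((1+|\xi|)^{-(d-1)/2})$. Thus, for $\zeta\in C_c^\infty(0,\infty)$,
$$
\big\|\zeta(r)r^{d-1}\widehat{d\omega}(r\xi)\big\|_{H^n(dr)}\le C(1+|\xi|)^{n-(d-1)/2}.
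$$
This holds for integers $n\ge0$ by differentiation, and for real $n\ge0$ by interpolation. Plancherel's theorem gives $\int\|\zeta G_c\|_{H^b}^2\,dc\le C\|g\|_{H^a}^2$. Apply this to countably many cutoffs. ∎

Call such centers *good*. For them we use the continuous representative of $G_c$.

Fix a smooth nondecreasing $F:\mathbb R\to[0,K]$ with $F(t)=k$ whenever $|t-k|\le1/3$ and $k\in\{0,\dots,K\}$. We construct a continuous $\tau:\mathcal X\to[0,K]$ and set $\phi=F\circ\tau$.

**Step 1: the correcting annuli.** By Lemma 2, choose distinct good interior points $c_1,\dots,c_J$ that are Lebesgue points of $g$ and have balanced values $g(c_j)$. The Lebesgue point property gives arbitrarily small radii $r_j$ for which $G_{c_j}(r_j)/(|S^{d-1}|r_j^{d-1})$ is arbitrarily close to $g(c_j)$. We may thus assume that the vectors $G_{c_j}(r_j)$ are balanced.

For $u\in[0,\ell]^J$, let $P(u)$ have columns $G_{c_j}(r_j+u_j)$. For small $\ell>0$, it has a right inverse $P(u)^+$ and a null vector $\gamma(u)$, both smooth functions of its entries, with
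$$
\|P(u)^+\|\le C_1,\qquad1\le\gamma_j(u)\le C_1 .
$$
Choose the radii and $\ell$ so that the closed balls $B(c_j,r_j+\ell)$ are disjoint and interior, and their union $R$ has $\mu(R)\le\eta$. Apply Lemma 1 to $R$.

**Step 2: the labels.** Choose finitely many disjoint closed balls $B(x_i,R_i)\subset\operatorname{int}\mathcal X\setminus R$, with good centers and labels $k_i\in\mathcal Y$, such that the union of those labelled $k$ differs from $A_k$ by arbitrarily small $\mu$-measure. To do so, approximate the $A_k$ by disjoint open sets, apply Vitali's covering theorem, and move the centers slightly.

For small $\delta>0$, define
$$
\tau(x)=\begin{cases}\min\{k_i,\ (R_i-|x-x_i|)/\delta\},&x\in B(x_i,R_i),\\ \max\{0,\ K-(r_j-|x-c_j|)/\delta\},&x\in B(c_j,r_j).\end{cases}
$$
Let $U$ be the union of all these balls. On $(0,K]$, the measure $\tau_\#(\nu|_U)$ consists of atoms $w_k\delta_k$ and a density coming from the thin shells where $\tau$ varies. By Lemma 4, that density belongs to $H^b$ on each interval $I_k=[k-1,k]$.

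Replace each atom by $w_k$ times a smooth probability density supported in $(k-1/3,k)$. Its image under $F$ does not change. We obtain a $V$-valued function $m$, in $H^b$ on each $I_k$, with
$$
\phi_\#(\nu|_U)=F_\#(m\,dt)\quad\text{on }(0,K]. \tag{6}
$$
Since $\nu(A_k)=0$, we can make $\int|m|$ arbitrarily small by first improving the approximation by balls and then decreasing $\delta$. The same choices give the accuracy condition in (2).

As $m$ is piecewise continuous, we may therefore choose a smooth function $\beta$ with
$$\inf(\beta-C_1|m|)>0,\qquad 2C_1\int_0^K\beta<\ell .$$

**Step 3: exact cancellation.** Solve, backwards from $t=K$,
$$
-u'(t)=\beta(t)\gamma(u(t))-P(u(t))^+m(t),\qquad u(K)=0. \tag{7}
$$
Each coordinate of the right side is bounded below by a positive constant and above by $2C_1\beta$. Peano's theorem, applied on successive intervals $I_k$, gives a solution on $[0,K]$ that stays in $[0,\ell)^J$. Each $u_j$ is strictly decreasing, and is a $C^1$ diffeomorphism from each $I_k$ onto its image.

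On the annulus $r_j\le|x-c_j|\le r_j+u_j(0)$, put $\tau(x)=u_j^{-1}(|x-c_j|-r_j)$. Put $\tau=0$ at all remaining points. This makes $\tau$ continuous. The annuli contribute to $\tau_\#\nu$ the density
$$
\sum_jG_{c_j}(r_j+u_j)\,|u_j'|=P(u)(-u')=-m .
$$
Together with (6), this proves (2).

**Step 4: regularity.** Composition with a $C^1$ diffeomorphism $v$ of compact intervals preserves $H^\theta$ for $0\le\theta\le1$, by interpolation. If also $v'\in H^\vartheta$ with $\vartheta>1/2$, it preserves $H^\theta$ for $0\le\theta\le\vartheta+1$. This follows by induction from $(G\circ v)'=(G'\circ v)v'$ and the multiplication theorem.

On each $I_k$, equation (7) therefore gives $u'\in H^{\min(b,1)}$. It then improves $u'\in H^\vartheta$ to $u'\in H^{\min(b,\vartheta+1)}$. After finitely many steps, $u'\in H^b$. The same iteration applied to $(u_j^{-1})'=(1/u_j')\circ u_j^{-1}$ gives $u_j^{-1}\in H^{b+1}$ on $u_j(I_k)$.

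Thus $\tau$ is locally in $H^s$ wherever its value is not an integer. Near every other point, $F\circ\tau$ is constant. By compactness, $\phi\in H^s$. ∎

### Proof of Theorem 4

Each coordinate of an equalizing map is equalizing, so it suffices to treat scalar $\phi$. Since $s>1+d/2$, the space $H^s$ embeds compactly in $C^1(\mathcal X)$. Fix a nonconstant $\phi_0\in H^s$. For an integer $N$, tile $\mathcal X$ by closed cubes of side $1/N$, called *cells*.

**Lemma 5.** *There are an open interval $I$ and constants $\delta_0,c,C>0$ such that the following hold uniformly for $\|\phi-\phi_0\|_{H^s}\le\delta_0$.*

*(i) For every interval $I'\subset I$, $\operatorname{vol}\{\phi\in I'\}\le C|I'|$.*

*(ii) For $w\in H^{s-1}$, the density $\mathcal R_\phi w$ of $\phi_\#(w\,dx)$ on $I$ satisfies $\|\mathcal R_\phi w\|_{H^{s-1}(I)}\le C\|w\|_{H^{s-1}}$.*

*(iii) For large $N$ and every $t\in I$, the set $\{\phi=t\}$ meets at least $cN^{d-1}$ cells.*

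*Proof.* On a face of dimension $k\ge1$, including the cube itself, the trace of $\phi_0$ belongs to $H^{s-(d-k)/2}\subset W^{k,1}$. By the Sobolev Sard theorem, some $t_0\in\phi_0(\operatorname{int}\mathcal X)$ is a regular value on every such face and is not attained at a vertex.

At each point of $\{\phi_0=t_0\}$, choose a vector parallel to the smallest face containing that point, along which $\phi_0$ has positive derivative. A partition of unity gives a smooth vector field $Z$, tangent to every facet, with $Z\cdot\nabla\phi_0\ge2$ on this level set. For a small interval $I\ni t_0$ and small $\delta_0$, compactness gives $Z\cdot\nabla\phi\ge1$ on $\phi^{-1}(I)$.

(i) Put $\Theta(t)=|I'\cap(-\infty,t]|$. There is no boundary term in the divergence theorem, so
$$
\operatorname{vol}\{\phi\in I'\}\le\int Z\cdot\nabla(\Theta\circ\phi)=-\int\Theta(\phi)\operatorname{div}Z\le C|I'| .
$$

(ii) By (i) and duality, $\mathcal R_\phi:L^2(\mathcal X)\to L^2(I)$ is bounded. Let $\vartheta$ be smooth with $\vartheta(t)=1/t$ for $t\ge1$, and put $Z_\phi=\vartheta(Z\cdot\nabla\phi)Z$. These fields are uniformly bounded in $H^{s-1}$, and $Z_\phi\cdot\nabla\phi=1$ on $\phi^{-1}(I)$. For $\psi\in C_c^\infty(I)$ and $w\in H^1$,
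$$
\int\psi'(\phi)\,w=\int wZ_\phi\cdot\nabla(\psi\circ\phi)=-\int\psi(\phi)\operatorname{div}(wZ_\phi).
$$
Hence $(\mathcal R_\phi w)'=\mathcal R_\phi\operatorname{div}(wZ_\phi)$.

The map $w\mapsto\operatorname{div}(wZ_\phi)$ is bounded from $H^\theta$ to $H^{\theta-1}$ for $1\le\theta\le s-1$. It follows that $\mathcal R_\phi$ is bounded on $H^1$. Interpolation gives boundedness on $H^\theta$ for $0\le\theta\le1$, and induction extends this to $\theta\le s-1$.

(iii) Near an interior point of $\{\phi_0=t_0\}$, there is an axis-parallel box with $\phi_0<t_0$ on one face and $\phi_0>t_0$ on the opposite face. After shrinking $I$ and $\delta_0$, every axis-parallel segment joining these faces meets $\{\phi=t\}$. Such segments occupy at least $cN^{d-1}$ distinct columns of cells. ∎

Let $L\ge1$ bound $\sqrt d\,\|\nabla\phi\|_\infty$ on the $\delta_0$-ball. Then $N\phi$ oscillates by at most $L$ on a cell. Choose $\psi$ that equals one on $[-L,L]$ and is the $\lceil s\rceil$-th derivative of a function in $C_c^\infty(-2L,2L)$. Define
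$$
Y_\phi(w)=\Big(\int\psi(N\phi-k)\,w\,dx\Big)_k\in\mathbb R^n,
$$
where $k$ ranges over the elements of $10L\mathbb Z$ with $[k-4L,k+4L]\subset NI$. For large $N$, we have $n\ge cN$.

The map $q\mapsto(\int\psi(Nt-k)q(t)\,dt)_k$ has norm $O(N^{-1/2})$ on $L^2(I)$, because the supports are disjoint. Integration by parts gives norm $O(N^{-1/2-\lceil s\rceil})$ on $H^{\lceil s\rceil}(I)$. Interpolation and Lemma 5(ii) yield
$$
|Y_\phi(w)|\le CN^{1/2-s}\|w\|_{H^{s-1}}. \tag{8}
$$

We next find a perturbation that no encoder near $\phi_0$ can cancel. Fix $\zeta\in C_c^\infty((0,1)^d)$ with $\zeta\ge0$ and $\int\zeta=1$. Let $\zeta_Q$ be the translate of $\zeta(N\cdot)$ supported in the cell $Q$. Put
$$\Xi_N=\sum_Q\xi_Q\zeta_Q,$$
where the $\xi_Q$ are independent standard Gaussians.

**Lemma 6.** *There are $c>0$ and a closed $H^s$ ball $\mathcal B$ around $\phi_0$, of radius $0<\delta\le\delta_0$, such that with probability tending to one as $N\to\infty$,*
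$$
\inf_{\phi\in\mathcal B}|Y_\phi(\Xi_N)|\ge cN^{-d/2}.
$$

*Proof.* Write $N^{(d+1)/2}Y_\phi(\Xi_N)=M_\phi\xi$. Row $k$ of $M_\phi$ is supported on cells contained in $\{|N\phi-k|\le3L\}$, so distinct rows have disjoint supports. Its entry equals $N^{(1-d)/2}$ on every cell meeting $\{N\phi=k\}$.

By Lemma 5(iii), the coordinates of $M_\phi\xi$ are therefore independent centered Gaussians with standard deviations at least some $c_0>0$. Bounding their joint density by its maximum gives
$$
\Pr\big(|M_\phi\xi|\le2c_1\sqrt n\big)\le(2c_1\sqrt e/c_0)^n\le e^{-n} \tag{9}
$$
for a small constant $c_1>0$.

Suppose $\phi,\phi'$ lie in the $\delta_0$-ball and $\|\phi-\phi'\|_\infty\le\epsilon\le1/N$. Row $k$ of $M_\phi-M_{\phi'}$ is supported on cells contained in $\{|N\phi-k|\le4L\}$. These sets are disjoint, and each contains $O(N^{d-1})$ cells by Lemma 5(i). Each entry is $O(N\epsilon\,N^{(1-d)/2})$.

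The coordinates of $(M_\phi-M_{\phi'})\xi$ are thus independent with standard deviations at most $C_2N\epsilon$. Since $\mathbb E e^{\chi_n^2/4}=2^{n/2}$, for every $j\ge0$ we have
$$
\Pr\Big(|(M_\phi-M_{\phi'})\xi|>C_2N\epsilon\sqrt{8\cdot2^jn}\Big)\le e^{-2^jn}. \tag{10}
$$

Choose $\eta\in(0,1]$ with $C_2\eta\sqrt8\sum_{j\ge0}2^{-j/2}\le c_1$, and put $\epsilon_j=2^{-j}\eta/N$. None of the constants so far depends on $\delta$. Since $s\ge d$, we can fix $\delta$ so small that, for all large $N$, the ball $\mathcal B$ contains $\epsilon_j$-nets $\mathcal N_j$ with
$$
\log|\mathcal N_j|\le C(\delta/\epsilon_j)^{d/s}\le C\delta\,2^jN/\eta\le2^jn/4 .
$$

Link each point of $\mathcal N_{j+1}$ to a point of $\mathcal N_j$ within distance $\epsilon_j$. Apply (9) to the points of $\mathcal N_0$ and (10) to the links. The total failure probability is at most
$$e^{-3n/4}+\sum_{j\ge0}e^{-2^jn/2},$$
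which tends to zero. Outside this event, summing along the links gives $|M_\phi\xi|\ge c_1\sqrt n$ at every net point. Continuity extends this bound to $\mathcal B$. Finally, $N^{-(d+1)/2}\sqrt n\ge cN^{-d/2}$. ∎

**Completion of the proof.** Let $\mathcal E(\mathcal B)$ be the set of pairs of densities equalized by some $\phi\in\mathcal B$. It is closed, because $\mathcal B$ is compact in $C(\mathcal X)$ and convergence of densities in our spaces implies convergence in $L^1$.

We show that it has empty interior. Smooth positive densities are dense in $\mathcal P^a_*$ by definition. They are dense in $\mathcal P^a$ by dilation, mollification, normalization and mixing with the uniform density. Fix a smooth positive pair $(f,f')$, choose $a<a'<s-(d+1)/2$, and set
$$
f_N=f+N^{-a'}\Big(\Xi_N-\int\Xi_N\Big).
$$
For large $N$, choose a realization satisfying Lemma 6 and $\max_Q|\xi_Q|\le\log N$. Then $\|\Xi_N\|_{H^a}+\|\Xi_N\|_{C^a}\le CN^a\log N$. Hence $f_N$ is a smooth positive density and converges to $f$ in both spaces.

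If some $\phi\in\mathcal B$ equalized $f_N$ and $f'$, then $Y_\phi(f_N-f')=0$. Lemma 6 and (8) would give
$$
cN^{-a'-d/2}\le N^{-a'}|Y_\phi(\Xi_N)|=\Big|Y_\phi\Big(f-f'-N^{-a'}\!\int\Xi_N\Big)\Big|\le CN^{1/2-s}.
$$
This is impossible for large $N$, since $s>a'+(d+1)/2$. Thus $\mathcal E(\mathcal B)$ is nowhere dense.

The space $H^s$ is separable, so countably many such balls cover all its nonconstant functions. The complement of the union of the corresponding sets $\mathcal E(\mathcal B)$ is the required generic set. ∎

### Proof of Corollary 1

Assume $\varepsilon<1$. Partition $\mathcal X$ into slabs $X_1,\dots,X_K$, and choose smooth positive densities $f_y$ with mass greater than $1-\varepsilon/2$ on $X_y$. Take disjoint interior balls $U_+,U_-$ whose union $U$ has mass less than $\varepsilon/2$ under every $f_y$.

Consider the strictly positive pairs $(f,f')\in\mathcal P^a_*\times\mathcal P^a_*$ that both give $X_1\setminus U$ mass greater than $1-\varepsilon$ and satisfy
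$$
\pm\int_{U_\pm}(f-f')>\sum_k\Big|\int_{X_k\setminus U}(f-f')\Big| .
$$
This set is open. It is nonempty, as one sees by taking $f'=f_1$ and a small smooth difference supported in $U$. It therefore contains a pair satisfying Theorem 4.

Set $\mathcal S_1^1=f$, set $\mathcal S_t^1=f'$ for $t\ge2$, and set $\mathcal S_t^y=f_y$ for $y\ge2$. Every invariant $H^s$ encoder is then constant.

Now give $X_k\setminus U$ the label $k$. For each $k\ge2$, also give this label to a subset of $U_+$ or $U_-$ whose $(f-f')$-integral cancels that of $X_k\setminus U$. The displayed inequality and purification allow these subsets to be disjoint. Give the rest of $U$ the label $1$. Every label set has zero $(f-f')$-integral, so this classifier is an invariant representation. Its error is at most $\varepsilon$. ∎

### Proof of Corollary 2

The Gaussian characteristic function has no zeros, so $\Phi_\phi$ is invariant exactly when $\phi$ is. The value $J_s$ is nondecreasing in each parameter, and $\phi=0$ gives $J_s\le1-1/K$.

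Fix $\lambda_1>0$ and take asymptotic minimizers as $\lambda_0\to\infty$. They are bounded in $H^s$, and their invariance gaps tend to zero. A subsequence converges weakly in $H^s$ and almost everywhere to some $\phi$. By dominated convergence, the corresponding latent distributions converge in total variation. Hence $\Phi_\phi$ is invariant, and
$$
\lim_{\lambda_0\to\infty}J_s(\lambda_0,\lambda_1)\ge\inf_h\mathrm{BER}_{\mathcal S}(h,\Phi_\phi)\ge B^\star .
$$
In case (b), $\phi$ is constant and the middle term equals $1-1/K$.

In case (a), (2) gives, for each $\varepsilon>0$, an invariant scalar $\phi\in H^s$ with $\frac1{TK}\sum_{t,y}\mathcal S_t^y(\phi\ne y)\le B^\star+\varepsilon$. Use the encoder $(M\phi,0,\dots,0)$, and classify by rounding $z_1/M$. For large $M$, the Gaussian noise adds at most $\varepsilon$ to the error. Therefore
$$
J_s(\lambda_0,\lambda_1)\le B^\star+2\varepsilon+\lambda_1M\|\phi\|_{H^s}\qquad\text{for every }\lambda_0 .
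$$
Let $\lambda_0\to\infty$, then $\lambda_1\downarrow0$, and finally $\varepsilon\downarrow0$. ∎
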